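# On the Dimension of Continuous Rotation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts rotations must encode them by real numbers. Zhou et al. showed that the three-dimensional group $SO(3)$ needs five numbers if the encoding is to be continuous, and gave only upper bounds for $SO(n)$. We extend their impossibility theorem to every $n$: one coordinate beyond $\dim SO(n)$ suffices exactly when $n=2,4,8$. We also represent $SO(5)$ continuously in 12 dimensions, one fewer than Rees's construction. The minimal dimensions for $SO(4)$, $SO(5)$ and $SO(8)$ are therefore 7, 12 and 29. The obstruction applies to approximate representations too. For $n\ne2,4,8$, every continuous autoencoder with at most $\dim SO(n)+1$ latent coordinates has a $180^\circ$ error. For 3D rotations in four coordinates, we find the exact optimal error distribution for each Lipschitz constant $L\ge1$, and show that the optimal worst-case error with a discontinuous decoder is $90^\circ$.

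## 1. Introduction

Pose estimation, inverse kinematics and motion synthesis all require networks to output rotations. Zhou et al. [17] traced the large errors seen with quaternions and Euler angles to topology. They showed that $SO(3)$ has a continuous representation in $\mathbb R^N$ precisely when $N\ge5$, and that $SO(n)$ has one with $N=n^2-2n+2$.

Two questions remain. The first is what the impossibility theorem becomes for $n>3$. The second is how large the error must be when the dimension is too small, since a trained network is only ever approximate.

In Section 3 we define approximate representations and their errors. In Section 4 we prove the following, where $\operatorname{emb}(n)$ is the least dimension of a continuous representation of $SO(n)$.

**Theorem 1.** *Let $n\ge2$ and $d=n(n-1)/2$. If $n\in\{2,4,8\}$, then $\operatorname{emb}(n)=d+1$. For every other $n$, we have $\operatorname{emb}(n)\ge d+2$. Moreover, $\operatorname{emb}(5)=12$.*

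| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Upper bound of Zhou et al. [17] | 2 | 5 | 10 | 17 | 26 | 37 | 50 |
| Upper bound from Rees [12] | 2 | 5 | 8 | 13 | 18 | 25 | 32 |
| $\operatorname{emb}(n)$ | 2 | 5 | **7** | **12** | **17**–18 | **23**–25 | **29** |

In Section 5 we turn the obstruction into error bounds.

Our contributions are: 1) an impossibility theorem for all $n$, with the exact list of exceptions; 2) an optimal 12D representation of $SO(5)$; 3) error bounds for arbitrary decoders, which are sharp for 3D rotations. We do not improve Rees's upper bound for $n=6,7$ or $n\ge9$.

## 2. Related Work

We review embeddings of rotation groups, then error bounds for networks, and then the origin of our tools.

**Embeddings of Lie groups.** That $SO(3)\cong\mathbb RP^3$ does not embed in $\mathbb R^4$ goes back to Hantzsche [5] and Hopf [6]. The best general upper bound known to us is due to Rees [12]. It predates [17] and is smaller for $n\ge4$. Let $T\subset SO(n)$ be the standard maximal torus, of dimension $l=\lfloor n/2\rfloor$. The regular skew matrices contain an open copy of $SO(n)/T\times\mathbb R^l$, and $M\mapsto(MT,\,M(1,\dots,1)^T)$ embeds $SO(n)$ in $SO(n)/T\times\mathbb R^n$. Hence

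$$\operatorname{emb}(n)\le d+n-l=\lceil n^2/2\rceil .$$

Walker and Wood [14] improved Rees's bounds for $Sp(n)$ and $SU(n)$ by replacing circles with 3-spheres. We borrow this idea for $SO(5)$.

**Errors of networks.** Xiang and Li [16] proved that a continuous network with quaternion or Euler-angle output has a $180^\circ$ error. Their decoder is the standard fixed one, whereas ours is arbitrary. Batson et al. [2] studied autoencoders of $SO(3)$ experimentally. Kvalheim and Sontag [7] bounded the worst-case error of an autoencoder from below by the reach of the data manifold, when the latent dimension equals the dimension of the manifold. Our bounds allow one more latent coordinate.

**Topological tools.** Splitting cohomology according to the sides of a hypersurface is an argument of Hopf [6] and Thom [13]. Their cup-product reasoning also gives the case $n=3$ of Theorem 2 below. Our additional step is to realize the splitting by self-maps of the group. We analyze these maps by mapping telescopes, a standard method (see Wilkerson [15]). Lemma 2 belongs to the theory of mod $p$ indecomposability of Lie groups (compare Mimura, Nishida and Toda [10]). We claim no novelty for it, and prove the precise form that we need.

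## 3. Definition of Approximate Representation

Here we fix notation and relax the definition in [17] to allow errors.

**Terminology.** Throughout, $d=\dim SO(n)=n(n-1)/2$. We use the bi-invariant metric

$$\rho(M,M')=\max_{|v|=1}\angle(Mv,M'v)\in[0,\pi].$$

This is the largest rotation angle of $M^TM'$. For $n=3$ it is the usual geodesic error, and $\rho([q],[q'])=2\arccos|\langle q,q'\rangle|$ for unit quaternions $q,q'$. Probabilities refer to Haar measure.

**Motivating example: quaternions.** The usual quaternion decoder first divides by the norm, so it has no continuous extension to the origin. An impossibility theorem should cover such decoders. We therefore ask for continuity only on the codes that occur.

**Approximate representation.** An *autoencoder of dimension $N$* consists of a continuous map $g:SO(n)\to\mathbb R^N$ and a function $f:g(SO(n))\to SO(n)$. It is *continuous* if $f$ is continuous. Its error at $M$ is

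$$\operatorname{err}(M)=\rho\big(M,f(g(M))\big).$$

A *continuous representation* in the sense of [17] is an autoencoder with zero error. In that case $g$ is a topological embedding by compactness, so $f$ is automatically continuous.

**Connection with neural networks.** If a network's input depends continuously on a rotation, then any layer of width $N$ through which all information passes defines such a $g$. The remaining layers and any postprocessing form $f$.

**Connection with topology.** Where $\operatorname{err}(M)<\pi$, the matrix $M^Tf(g(M))$ has no eigenvalue $-1$, so its principal logarithm is defined. For a continuous autoencoder, the formula

$$M\exp\big(t\log(M^Tf(g(M)))\big),\qquad 0\le t\le1,\tag{1}$$

is thus a homotopy from the inclusion of $\{\operatorname{err}<\pi\}$ to the restriction of $f\circ g$.

## 4. Rotation Representation Analysis

We first identify dimensions that are too small, and then construct representations attaining the lower bounds.

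### 4.1. Discontinuous Representations

The obstruction has two ingredients, proved in Appendices B and C. The first says that a map passing through codimension one splits into maps of degree zero.

**Lemma 1.** *Let $G$ be a compact connected Lie group of dimension $d$, and let $g:G\to\mathbb R^{d+1}$ and $f:g(G)\to G$ be continuous. There are maps $\varphi_1,\dots,\varphi_s:G\to G$ of degree zero such that*

$$(f\circ g)^*x=\varphi_1^*x+\dots+\varphi_s^*x$$

*whenever $x\in H^r(G;\mathbb F_p)$, with $0<r<d$, is the cohomology suspension of a class on $BG$.*

The second says that maps of degree zero kill the lowest cohomology class.

**Lemma 2.** *Let $\varphi:SO(n)\to SO(n)$ be continuous.*

*(a) If $n\ge3$, $n\notin\{4,7,8\}$, and $\varphi^*\ne0$ on $H^1(SO(n);\mathbb F_2)$, then $\deg\varphi$ is odd.*

*(b) If $n=7$ and $\varphi^*\neq0$ on $H^3(SO(7);\mathbb F_3)$, then $\deg\varphi$ is prime to 3.*

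**Theorem 2.** *Let $n\ge3$ and $n\notin\{4,8\}$, and let $(f,g)$ be a continuous autoencoder of $SO(n)$ of dimension $N\le d+1$. Then $f\circ g$ is not homotopic to the identity. If also $n\ne7$, then $f\circ g$ is trivial on the fundamental group, and so lifts to $Spin(n)$.*

*Proof.* Adding zero coordinates, we may assume $N=d+1$. For $n\neq7$, let $x$ be the generator of $H^1(SO(n);\mathbb F_2)$, which is the suspension of $w_2$. For $n=7$, let $x$ be the generator of $H^3(SO(7);\mathbb F_3)$ obtained by suspending $p_1$.

By Lemma 2, each map in Lemma 1 satisfies $\varphi_i^*x=0$. Hence $(f\circ g)^*x=0$. Both claims follow, since $\pi_1SO(n)=\mathbb Z/2$. ∎

In particular, $\operatorname{emb}(n)\ge d+2$ for $n\notin\{2,4,8\}$, with no smoothness or local flatness assumed. For the remaining $n$, invariance of domain gives $\operatorname{emb}(n)\ge d+1$.

### 4.2. Continuous Representations

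**Case 1: Representation with $d+1$ dimensions for $n=2,4,8$.** Existence here follows readily from Rees's construction and the classical splitting $SO(n)\cong S^{n-1}\times SO(n-1)$. We give an explicit formula.

Identify $\mathbb R^n$ with the complex numbers, quaternions or octonions, with $e_1=1$. Given $M$, put $u=Me_1$, and let $\ell_u\in SO(n)$ be left multiplication by $u$. Then

$$\ell_u^{-1}M=\operatorname{diag}(1,M'),\qquad M'=[\,b_1\ \cdots\ b_{n-1}]\in SO(n-1).$$

Set $t_i=2+u_i>0$, and define

$$g(M)=(A,v,u_n),\qquad A=\sum_{i=1}^{n-2}t_{i+1}\big(b_{i+1}b_i^T-b_ib_{i+1}^T\big),\qquad v=t_1b_1 .$$

Since $A$ is skew, this uses $\binom{n-1}{2}+n=d+1$ numbers. The decoder is the Lanczos recursion

$$b_0=0,\qquad t_1b_1=v,\qquad t_{i+1}b_{i+1}=Ab_i+t_ib_{i-1}.$$

Each equation determines a positive number and a unit vector. Together with $u_n$, these recover $u$ and $M'$, and hence $M$.

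**Case 2: Representation with 12 dimensions for $n=5$.** The main step is the following lemma, proved in Appendix D.

**Lemma 3.** *The space $\mathbb RP^7$ embeds smoothly in $\mathbb R^{12}$ with trivial normal bundle.*

Let $H\subset SO(4)\subset SO(5)$ be the group of left multiplications by unit quaternions. It is the image of $Sp(1)\times1$ under the double cover $Sp(2)\to SO(5)$. Therefore

$$SO(5)/H=Sp(2)\big/\{\pm1\}(Sp(1)\times1)=S^7/\{\pm1\}=\mathbb RP^7 .$$

Only the identity of $H$ fixes $e_1\in\mathbb R^4$, so

$$M\longmapsto(MH,\,Me_1)\in\mathbb RP^7\times\mathbb R^5$$

is continuous and injective. By Lemma 3, the target is diffeomorphic to a tubular neighborhood in $\mathbb R^{12}$. Thus $\operatorname{emb}(5)\le12$, which completes the proof of Theorem 1.

**Other groups.** The group $O(n)$ consists of two copies of $SO(n)$, so it has the same minimal dimension. The method also excludes codimension one for $SU(n)$ with $n\ge3$ and for $Sp(n)$ with $n\ge2$. The argument is at the end of Appendix C.

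## 5. Quantitative Results

We now bound the errors in the autoencoder test of [17], for any architecture and training procedure. Throughout this section, $n\ge3$, $n\notin\{4,8\}$ and $N\le d+1$.

### 5.1. Worst-Case Error

**Theorem 3.** *(a) Every continuous autoencoder has error $\pi$ at some rotation. If $n\ne7$, every noncontractible loop contains such a rotation.*

*(b) Every autoencoder, even with a discontinuous decoder, has error at least $\pi/2$ at some rotation. This constant is optimal for $n=3$ and $N=4$.*

*Proof.* (a) If the error were always less than $\pi$, then (1) would be a homotopy from the identity to $f\circ g$. If it were less than $\pi$ along a noncontractible loop, then $f\circ g$ would preserve the class of that loop. Theorem 2 excludes the first possibility, and excludes the second when $n\ne7$.

(b) Suppose the error is always less than $\pi/2$. For a code $y$, let $B_y$ be the set of rotations $M$ such that $\langle f(y)v,Mv\rangle\le0$ for some unit vector $v$. This set is compact, and $y\notin g(B_y)$.

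The complements of the sets $g(B_y)$ therefore form an open cover of $g(SO(n))$. Choose a finite subcover, indexed by codes $y_j$, and a subordinate partition of unity $\beta_j$. The continuous matrix function $C=\sum_j\beta_jf(y_j)$ satisfies

$$\langle C(g(M))v,Mv\rangle>0\qquad\text{for all }M\text{ and all }v\ne0.$$

Consequently $(1-t)M+tC(g(M))$ is invertible for $0\le t\le1$, and has positive determinant by continuity. Applying Gram–Schmidt to $C$ gives a continuous decoder $f'$. Applying it along these segments shows that $f'\circ g$ is homotopic to the identity, contrary to Theorem 2.

For optimality, write a unit quaternion as $z+wj$ with $z,w\in\mathbb C$, and put $g([z+wj])=(z^2,w^2)\in\mathbb R^4$. Decode to $[z/|z|]$ if $|z|\ge|w|$, and to $[wj/|w|]$ otherwise. This rotation is determined by the code. The error is $2\arccos\max(|z|,|w|)\le\pi/2$. ∎

### 5.2. Error Distribution

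**Theorem 4.** *Let $n\ne7$, and let $(f,g)$ be a continuous autoencoder such that $f\circ g$ is $L$-Lipschitz for $\rho$, where $L\ge1$. For $0<\alpha\le\pi$, put $s=(\pi-\alpha)/(L+1)$.*

*(a) We have $\Pr(\operatorname{err}\ge\alpha)\ge s/\pi$. In particular, the mean error is at least $\pi/(2L+2)$.*

*(b) If $n=3$, then*

$$\Pr(\operatorname{err}\ge\alpha)\ge\frac{s+\sin s}{\pi}.$$

*For each $L$, a single autoencoder with the standard quaternion decoder attains equality for all $\alpha$.*

*Proof.* The error is $(L+1)$-Lipschitz, so it is at least $\alpha$ within distance $s$ of the set $\{\operatorname{err}=\pi\}$.

(a) Let $R(t)$ be rotation by $t$ in a fixed coordinate plane. For every $M$, the loop $t\mapsto MR(t)$ has length $2\pi$ and is noncontractible. By Theorem 3, the error is at least $\alpha$ on an arc of length $2s$. Averaging over $M$ gives the first claim, and integrating over $\alpha$ gives the second.

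(b) By Theorem 2, $f\circ g$ lifts to a map $\Phi:SO(3)\to S^3$. As in [16], consider the odd function $u(q)=\langle q,\Phi([q])\rangle$. Its zeros are the quaternions of the rotations with error $\pi$.

The sets $\{u\ge0\}$ and $\{u\le0\}$ each have measure at least $1/2$. By Lévy's isoperimetric inequality [8], their closed $(s/2)$-neighborhoods have at least the measure of the corresponding neighborhood of a hemisphere. The intersection of the two neighborhoods therefore has at least the measure of an equatorial band, which is

$$\frac2\pi\int_{-s/2}^{s/2}\cos^2t\,dt=\frac{s+\sin s}{\pi}.$$

By the intermediate value theorem, every point of this intersection is within $s/2$ of a zero of $u$. The corresponding rotations are within distance $s$, which proves the bound.

For equality, let $M$ have angle $\theta\in[0,\pi]$ and unit axis $a$. Define

$$h(\theta)=\min\{\theta,\,L(\pi-\theta)\},\qquad g(M)=\Big(\cos\tfrac{h(\theta)}2,\ a\sin\tfrac{h(\theta)}2\Big).$$

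Since $h(0)=h(\pi)=0$, this is well defined and continuous. The metric on $SO(3)$ is $d\theta^2+4\sin^2(\theta/2)|da|^2$. Because $|h'|\le L$ and $0\le h(\theta)\le\theta$, the map $f\circ g$ is $L$-Lipschitz.

Its error is $\theta-h(\theta)$, which is at least $\alpha$ exactly when $\theta\ge\pi-s$. The angle has density $(1-\cos\theta)/\pi$, so this event has probability $(s+\sin s)/\pi$. ∎

Integrating over $\alpha$, the optimal mean error for 3D rotations in four coordinates is exactly

$$\frac\sigma2+\frac{1-\cos\sigma}{\sigma},\qquad\sigma=\frac{\pi}{L+1}.$$

## 6. Conclusion

One redundant coordinate permits a continuous representation of $SO(n)$ only for $n=2,4,8$. For every other $n$, a continuous autoencoder of that dimension has a half-turn error. For 3D rotations, no continuous decoder on four coordinates improves on the quaternion decoder at any error quantile, once the Lipschitz constant is fixed. The minimal dimension is now determined for $n\le5$ and $n=8$. For the other $n$, the gap between $d+2$ and $d+\lceil n/2\rceil$ remains open.

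## References

[1] J. F. Adams. On the non-existence of elements of Hopf invariant one. *Ann. of Math.* 72, 1960.

[2] J. Batson, C. G. Haaf, Y. Kahn and D. A. Roberts. Topological obstructions to autoencoding. arXiv:2102.08380, 2021.

[3] R. Bott. The space of loops on a Lie group. *Michigan Math. J.* 5, 1958.

[4] A. K. Bousfield and D. M. Kan. *Homotopy Limits, Completions and Localizations.* Lecture Notes in Math. 304, Springer, 1972.

[5] W. Hantzsche. Einlagerung von Mannigfaltigkeiten in euklidische Räume. *Math. Z.* 43, 1938.

[6] H. Hopf. Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljschr. Naturforsch. Ges. Zürich* 85, 1940.

[7] M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? arXiv:2310.02250, 2023.

[8] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[9] J. Milnor. Some consequences of a theorem of Bott. *Ann. of Math.* 68, 1958.

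[10] M. Mimura, G. Nishida and H. Toda. Mod $p$ decomposition of compact Lie groups. *Publ. RIMS* 13, 1977.

[11] M. Mimura and H. Toda. *Topology of Lie Groups, I and II.* AMS, 1991.

[12] E. Rees. Some embeddings of Lie groups in Euclidean space. *Mathematika* 18, 1971.

[13] R. Thom. Espaces fibrés en sphères et carrés de Steenrod. *Ann. Sci. École Norm. Sup.* 69, 1952.

[14] G. Walker and R. M. W. Wood. Low codimensional embeddings of $Sp(n)$ and $SU(n)$. *Proc. Edinburgh Math. Soc.* 27, 1984.

[15] C. Wilkerson. Genus and cancellation. *Topology* 14, 1975.

[16] S. Xiang and H. Li. Revisiting the continuity of rotation representations in neural networks. arXiv:2006.06234, 2020.

[17] Y. Zhou, C. Barnes, J. Lu, J. Yang and H. Li. On the continuity of rotation representations in neural networks. *CVPR*, 2019.

## A. Overview of the Appendix

Appendices B, C and D prove Lemmas 1, 2 and 3, respectively. Besides textbook algebraic topology, we use the following results.

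**(F1) Cohomology of rotation groups** [11]. Let $x_i\in H^i(SO(n);\mathbb F_2)$ be the suspension of $w_{i+1}$, with $x_i=0$ for $i\ge n$. The square-free monomials in $x_1,\dots,x_{n-1}$ form a basis, and

$$Sq^jx_i=\binom ij x_{i+j},\qquad x_i^2=x_{2i}.$$

The $x_i$ with $i<n$ odd form a basis of the indecomposables. The cohomology of $SO(7)$ with $\mathbb F_3$ coefficients equals that of $Spin(7)$. It is exterior on the suspensions $y_3,y_7,y_{11}$ of $p_1,p_2,p_3$.

**(F2) Bundles on spheres** [3, 9]. For a real bundle on $S^k$, the class $w_k$ vanishes unless $k\in\{1,2,4,8\}$. For a complex bundle on $S^{2k}$, the class $c_k$ is divisible by $(k-1)!$. Hence $p_k$ on $S^{4k}$ is divisible by $(2k-1)!$.

Call a class of degree $r$ on $G$ *spherical* if some map $S^r\to G$ pulls it back nontrivially. By clutching, $x_r$ can be spherical only for $r\in\{1,3,7\}$. Likewise, $y_7$ and $y_{11}$ are not spherical.

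**(F3) Hopf invariant one** [1]. For $r\ge1$, the sphere $S^r$ is an H-space only if $r\in\{1,3,7\}$.

**(F4) Completion** [4]. A mod 2 homology equivalence induces a weak equivalence of 2-completions. For $r\ge2$, completion of $S^r$ tensors its homotopy groups with the 2-adic integers.

## B. Proof that Codimension One Gives Maps of Degree Zero

Since $G$ is an absolute neighborhood retract, $f$ extends over a compact connected smooth codimension-zero submanifold $W\subset\mathbb R^{d+1}\subset S^{d+1}$ containing $g(G)$. Base $W$ at $g(1)$. After translating $f$, which does not change its homotopy class, we may assume that $f$ is based.

**Splitting the suspension of $W$.** Let $B_1,\dots,B_s$ be the components of $S^{d+1}\setminus W$, and put $A_i=S^{d+1}\setminus B_i$. For $i<s$, let $D_i\simeq S^d$ be the complement of two small open balls, one in $B_i$ and one in $B_s$. All these sets contain $W$.

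Alexander duality gives, compatibly with the inclusions,

$$\tilde H^k(A_i)\cong\tilde H_{d-k}(B_i),\qquad\tilde H^k(W)\cong\tilde H_{d-k}\Big(\bigsqcup_iB_i\Big).$$

It follows that $H^d(A_i;\mathbb Z)=0$, and that restriction is an isomorphism

$$\bigoplus_{i\le s}\tilde H^*(A_i;\mathbb Z)\oplus\bigoplus_{i<s}\tilde H^*(D_i;\mathbb Z)\longrightarrow\tilde H^*(W;\mathbb Z).$$

Here the $A_i$ account for the degrees below $d$, and the $D_i$ account for degree $d$. In particular, each $A_i$ is connected.

Adding the suspended inclusions gives a map

$$\Sigma W\longrightarrow\bigvee_i\Sigma A_i\vee\bigvee_i\Sigma D_i .$$

It is an integral cohomology isomorphism between simply connected finite complexes, and hence a homotopy equivalence. Let $h_i:\Sigma A_i\to\Sigma W$ be the restriction of a homotopy inverse, and let $j_i:W\to A_i$ be the inclusion. For $0<r<d$, the spaces $\Sigma D_i$ have no cohomology in degree $r+1$. Therefore

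$$z=\sum_i(\Sigma j_i)^*h_i^*z\qquad\text{for all }z\in H^{r+1}(\Sigma W;\mathbb F_p).\tag{2}$$

**Returning to the group.** Let $\kappa:\Sigma G\to BG$ be adjoint to the equivalence $G\simeq\Omega BG$. By adjunction, there are maps $f_i:A_i\to G$ with

$$\kappa\circ\Sigma f_i\simeq\kappa\circ\Sigma f\circ h_i .$$

Put $\varphi_i=f_i\circ j_i\circ g$. This map has degree zero because $H^d(A_i;\mathbb Z)=0$.

If $x$ is the suspension of $c\in H^{r+1}(BG;\mathbb F_p)$, apply (2) to $z=(\Sigma f)^*\kappa^*c$. This gives $f^*x=\sum_ij_i^*f_i^*x$. Applying $g^*$ proves Lemma 1. ∎

## C. Proof that the Lowest Class Controls the Degree

Let $G$ be a compact connected Lie group. Cohomology has $\mathbb F_p$ coefficients, and self-maps are made based by translation. Since $H^*(G)$ is a finite set, every self-map has a positive iterate that is idempotent on $H^*(G)$.

Suppose $\chi^*$ is idempotent, with image $E$. Let $T$ be the mapping telescope of $G\xrightarrow{\chi}G\xrightarrow{\chi}\cdots$, and let $\tilde T$ be its universal cover. The inclusion of any stage $G\to T$ identifies $H^*(T)$ with $E$, and all stages give the same identification.

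**Lemma 4.** *Let $r$ be the least positive degree with $H^r(\tilde T)\neq0$.*

*(a) If $y\in E^r$ has nonzero pullback to $\tilde T$, then $y$ is spherical on $G$.*

*(b) If $p=2$, $r$ is odd, and $\tilde T$ has the mod 2 homology of $S^r$, then $r\le7$.*

*Proof.* For $i\ge2$, the group $\pi_i\tilde T$ is the colimit of the finitely generated group $\pi_iG$ under $\chi_*$. Its torsion subgroup is therefore finite. So if it is $p$-divisible, it is uniquely $p$-divisible.

Eilenberg–MacLane spaces of uniquely $p$-divisible groups are $\mathbb F_p$-acyclic. Hence passing to successive connective covers preserves mod $p$ homology until we reach the first $i$ with $\pi_i\tilde T/p\ne0$. By the Hurewicz theorem, this $i$ equals $r$, and $\pi_r\tilde T\to H_r(\tilde T;\mathbb F_p)$ is onto. Every map $S^r\to T$ factors up to homotopy through a stage $G$. This proves (a).

For (b), the same surjectivity gives a mod 2 homology equivalence $a:S^r\to\tilde T$. Whitehead products vanish in $G$, so $a_*[\iota_r,\iota_r]=0$. By (F4), the class $[\iota_r,\iota_r]$ vanishes 2-adically. It has order at most 2 because $r$ is odd, so it is zero. Thus $S^r$ is an H-space, and (F3) applies. ∎

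In all our applications, the indecomposables of $H^*(G)$ have dimension at most one in each degree. An idempotent $\varphi^*$ then acts on the indecomposable of degree $i$ by a scalar $\varepsilon_i\in\{0,1\}$. If every $\varepsilon_i$ equals 1, then $\varphi^*$ is surjective, and $\deg\varphi$ is prime to $p$.

**Lemma 5.** *In this situation, suppose that $\varphi$ is the identity on $\pi_1G$, and that $r$ is the least degree with $\varepsilon_r=0$. Then the generator of degree $r$ is spherical.*

*Proof.* The map $M\mapsto M\varphi(M)^{-1}$ is trivial on $\pi_1G$ and acts on indecomposables by $1-\varepsilon_i$. The same is true of an iterate $\chi$ with $\chi^*$ idempotent. The telescope of $\chi$ is simply connected.

A nonzero element of least positive degree in $E=\operatorname{im}\chi^*$ is indecomposable in $H^*(G)$. Otherwise, applying $\chi^*$ to its expression as a sum of products would give zero. It is also fixed by $\chi^*$, so its degree is at least $r$.

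On the other hand, $\chi^*$ sends the generator of degree $r$ to a class in $E$ that agrees with it modulo decomposables. This class is spherical by Lemma 4(a). Decomposables vanish on spheres, so the generator is spherical too. ∎

**Proof of Lemma 2(b).** Lift $\varphi$ to $Spin(7)$ and pass to an iterate that is idempotent mod 3. Then $\varepsilon_3=1$. Neither $y_7$ nor $y_{11}$ is spherical, so Lemma 5 gives $\varepsilon_7=\varepsilon_{11}=1$. ∎

**Proof of Lemma 2(a).** We have $\varphi^*x_1=x_1$, and we may assume that $\varphi^*$ is idempotent mod 2. For $n=3$, the top class is $x_1^3$ and we are done. So let $n=5$, $n=6$ or $n\ge9$. By Lemma 5 and (F2), it suffices to prove that $\varepsilon_3=1$, and that $\varepsilon_7=1$ when $n\ge9$.

For $n\ge10$, the class $x_9$ is indecomposable and equals both $Sq^2x_7$ and $Sq^4Sq^2x_3$. Steenrod squares preserve decomposables, so

$$\varepsilon_3=\varepsilon_9=\varepsilon_7\qquad(n\ge10).\tag{3}$$

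*Proof that $\varepsilon_3=1$.* Suppose instead that $\varphi^*x_3$ is decomposable. It is nonzero, because $Sq^1\varphi^*x_3=\varphi^*x_1^4=x_1^4\neq0$. Hence $\varphi^*x_3=x_1^3$.

For $n=5,6$, this is impossible because $x_3^2=0$ while $x_1^6\ne0$. For $n=9$, it is impossible because $x_3^4=0$ while $x_1^{12}\ne0$.

Now let $n\ge10$, and let $m\ge16$ be the least power of 2 with $m\ge n$. The image $E$ of $\varphi^*$ contains $P=\mathbb F_2[x_1]/(x_1^m)$. The telescope $T$ of $\varphi$ has fundamental group $\mathbb Z/2$. The Gysin sequence of its double cover is

$$E^{i-1}\xrightarrow{x_1}E^i\longrightarrow H^i(\tilde T)\longrightarrow E^i\xrightarrow{x_1}E^{i+1}.$$

If $E=P$, then $\tilde T$ has the mod 2 homology of $S^{m-1}$. This contradicts Lemma 4(b).

Otherwise, choose a homogeneous $y\in E\setminus P$ of least degree $r$. It is indecomposable in $H^*(SO(n))$, since applying $\varphi^*$ to a decomposition would put it in $P$. Thus $3\le r\le n-1\le m-1$, the class $y$ equals $x_r$ modulo decomposables, and $\varepsilon_r=1$.

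The Gysin sequence shows that $H^i(\tilde T)=0$ for $0<i<r$, and that $y$ has nonzero pullback to $\tilde T$. By Lemma 4(a), $x_r$ is spherical, so $r\in\{3,7\}$. But (3) gives $\varepsilon_7=\varepsilon_3=0$, a contradiction.

*Proof that $\varepsilon_7=1$ for $n\ge9$.* By (3), only $n=9$ remains. Suppose that $\varphi^*x_7$ is decomposable, and write

$$\varphi^*x_7=a\,x_1^7+b\,x_1^4x_3+c\,x_1x_3^2+e\,x_1^2x_5 .$$

The Cartan formula and (F1) give:

| | $x_1^7$ | $x_1^4x_3$ | $x_1x_3^2$ | $x_1^2x_5$ |
|---|---|---|---|---|
| $Sq^1$ | $x_1^8$ | $x_1^8$ | $x_1^2x_3^2$ | $x_1^2x_3^2$ |
| $Sq^2$ | $x_1^9$ | $x_1^4x_5$ | $x_1^9$ | $x_1^4x_5$ |

Since $Sq^1x_7=x_1^8$, we need $a+b=1$ and $c=e$. Since $Sq^2x_7=0$, we need $a=c$ and $b=e$. These equations are inconsistent over $\mathbb F_2$. ∎

**Unitary and symplectic groups.** Let $G$ be $SU(n)$ with $n\ge3$, or $Sp(n)$ with $n\ge2$. Its mod 2 cohomology is exterior on suspensions of Chern classes, beginning with $c_2$ [11]. By (F2), no generator above degree 3 is spherical. Lemma 5 then shows that a self-map which is nonzero on $H^3$ has odd degree. By Lemma 1, $G$ does not embed in codimension one.

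## D. Proof that $\mathbb RP^7\times\mathbb R^5$ Embeds in $\mathbb R^{12}$

We construct two embeddings of $\mathbb RP^7$ and show that at least one has trivial normal bundle.

Let $x$ generate $H^2(\mathbb CP^3;\mathbb Z)$, and let $\lambda$ be the complex line bundle with $c_1(\lambda)=2x$. Its circle bundle is the standard projection $\varpi:\mathbb RP^7\to\mathbb CP^3$. By Whitney's theorem, $\mathbb CP^3$ embeds smoothly in $\mathbb R^{12}$. The normal bundle $\nu$ has rank 6, Euler class zero, and $p_1(\nu)=-4x^2$.

**Two bundles of rank four.** Every multiple of 4 is the Pontryagin number of an oriented rank 3 bundle on $S^4$. The projection $\tau:\mathbb CP^3\to\mathbb HP^1=S^4$ is an isomorphism on $H^4$. We can therefore choose a rank 3 bundle $\xi$ on $S^4$ such that

$$\mu_0=\tau^*\xi\oplus\mathbb R\qquad\text{has}\qquad p_1(\mu_0)=-8x^2 .$$

This bundle has structure group $Spin(4)=Sp(1)\times Sp(1)$. Define $\mu_1$ by the composite

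$$\mathbb CP^3\longrightarrow\mathbb CP^3\vee S^6\longrightarrow BSpin(4).$$

The first map pinches off a sphere from the top cell. The second classifies $\mu_0$ on $\mathbb CP^3$, and on $S^6$ it is the generator of $\pi_6BSp(1)=\mathbb Z/2$ in the first factor. The two bundles agree on the 4-skeleton, so both have $p_1=-8x^2$ and Euler class zero.

**Proof that $\lambda\oplus\mu_i\cong\nu$ for $i=0,1$.** Both sides have $p_1=-4x^2$ and Euler class zero. Their stable difference has $w_2^2=p_1=0$ mod 2, and hence $w_2=0$. The next obstruction to its triviality is $p_1/2=0$. There is no further one, because $\pi_5SO=0$. Thus the two bundles are stably isomorphic.

Two stably isomorphic oriented rank 6 bundles on $\mathbb CP^3$ differ on the top cell by an element of $\ker(\pi_5SO(6)\to\pi_5SO)$. This kernel is generated by $TS^6$, whose Euler number is 2. The Euler numbers here agree, so the bundles are isomorphic.

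For each $i$, the circle bundle of $\lambda$ now lies in a tubular neighborhood of $\mathbb CP^3$. This embeds $\mathbb RP^7$ in $\mathbb R^{12}$ with normal bundle $\varpi^*(\mu_i\oplus\mathbb R)$.

**Proof that one normal bundle is trivial.** Under $Spin(5)=Sp(2)$, the bundle $\mu_i\oplus\mathbb R$ corresponds to a quaternionic bundle of rank 2. Let $a_i\in K=\widetilde{KSp}(\mathbb RP^7)$ be the reduced class of its pullback. The map $BSp(2)\to BSp$ is 11-connected, so it suffices to show that $a_0=0$ or $a_1=0$.

A generator of $\pi_4BSpin(5)$ has Pontryagin number $\pm2$. So $\xi\oplus\mathbb R^2$ is $\pm4$ times a generator, and

$$a_0\in4K.$$

Let $q:\mathbb CP^3\to S^6$ collapse the 4-skeleton, and let $\beta$ generate $\widetilde{KSp}(S^6)=\mathbb Z/2$. Since $\pi_5Sp(1)\to\pi_5Sp$ is an isomorphism, the definition of $\mu_1$ gives

$$a_1=a_0+c,\qquad c=(q\circ\varpi)^*\beta .$$

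The groups $\pi_jBSp$ for $j=1,\dots,7$ are $0,0,0,\mathbb Z,\mathbb Z/2,\mathbb Z/2,0$. Hence $\widetilde{KSp}(\mathbb RP^5)$ has order at most

$$|H^4(\mathbb RP^5;\mathbb Z)|\cdot|H^5(\mathbb RP^5;\mathbb Z/2)|=4 .$$

So $a_0$ restricts to zero on $\mathbb RP^5$. It therefore lies in the image of

$$\widetilde{KSp}(\mathbb RP^7/\mathbb RP^5)=\widetilde{KSp}(S^6\vee S^7)=\mathbb Z/2 .$$

The map $q\circ\varpi$ factors up to homotopy through $\mathbb RP^7/\mathbb RP^5$. Modulo 2, the class $\varpi^*x$ is the square of the generator of $H^1(\mathbb RP^7;\mathbb F_2)$, so $\varpi^*x^3\ne0$. The factored map thus has odd degree on $S^6$, and the image above is $\{0,c\}$.

Consequently $a_0\in\{0,c\}$. Since $2c=0$, either $a_0=0$ or $a_1=0$. This proves Lemma 3. ∎
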